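\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Asymptotics of Waiting Times and Numbers of Retrials in Light-Tailed Priority Retrial Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive exact tail asymptotics of the time a low-priority customer spends in orbit, and of the number of retrials it makes, in the stationary two-class $M/G/1$ priority retrial queue. Retrial times are exponential. The common service time distribution has a density and satisfies a Cram\'er-type condition. For the orbit size, the decay rate and the asymptotic regime are known to depend on the share of priority traffic and not on the retrial rate. We show that for the waiting time these roles are exchanged. Below an explicit critical retrial rate, the tail is asymptotically exponential. Above it, the tail is $\sim Ct^{-5/6}e^{-\gamma t-ct^{1/3}}$, with $\gamma$ the decay rate of the $M/G/1$ busy period. At the critical rate it is $\sim Ct^{-\beta-1/2}e^{-\gamma t}$, with $\beta$ proportional to the share of low-priority traffic. The number of retrials has the same three regimes, with a strictly smaller critical rate. Finally, during a wait longer than $t$, the server is idle for a time of order $t$, $t^{1/2}$ or $t^{1/3}$ according as the retrial rate is below, at or above the critical rate of the waiting time.
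\end{abstract}

\section{Introduction}

In a retrial queue, a blocked customer leaves for a so-called orbit and makes new attempts until one of them finds the server free \cite{FT}. In a priority retrial queue, a second kind of customer may wait in line and therefore always goes first \cite{CP,FAM,CC}. Call centers where some callers hold and others redial are an example. A customer in orbit does not observe the size of the orbit. Its quality of service is measured by the time until it gets through and by the number of attempts this takes.

The tail of the orbit size is well understood. Kim, Kim and Ko \cite{KKK07} treated the light-tailed $M/G/1$ retrial queue. Walraevens, Claeys and Phung-Duc \cite{WCP} treated the priority retrial queue, and found a `priority regime', a `retrial regime' and a border case for light-tailed service times. They observed that neither the exponential decay rate nor the regime depends on the retrial rate. Heavy tails are studied in \cite{WCP,LZ}. Their observation leads to our question. Does a customer in orbit experience these regimes, and is the decay rate of its delay equally insensitive to the retrial rate?

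Less is known about delays. The waiting time transform was obtained by Falin and Fricker \cite{FF} for one class and by Choi, Han and Falin \cite{CHF} for two classes. The number of retrials is studied in \cite{F86,FT}, and approximations of waiting time probabilities in \cite{NT}. For one class and regularly varying service times, Kim, Kim and Kim \cite{KKK10} found the tail of the waiting time by comparison with service in random order. For the ordinary queue with service in random order and light tails, the waiting time has the decay rate of the busy period \cite{KK}. In the $M/M/1$ case, Pollaczek \cite{Po} and Flatto \cite{Fl} found asymptotics of the form $Ct^{-5/6}e^{-\gamma t-ct^{1/3}}$.

We know of no earlier light-tailed asymptotics for the waiting time or the number of retrials under the classical retrial policy, even for the $M/M/1$ retrial queue without priorities. We obtain them for service times that have a density and satisfy condition \eqref{cramer} below, which includes all type-1 distributions of \cite{WCP}. Both parts of the question have a negative answer. The singularities that govern the orbit size play no role. Instead, there is a critical retrial rate below which the decay rate of the waiting time increases with the retrial rate, and above which it is constant. For a given total arrival rate, neither this critical rate nor the decay rate depends on the share of priority traffic.

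Section \ref{model} gives the model and the transform we start from. We derive it from a branching process with immigration, a point of view used for retrial queues by Grishechkin \cite{Gr}. Section \ref{approach} states the assumptions and the inversion method. Integrating along a branch cut and then applying Laplace's method follows the $M/M/1$ analysis of \cite{Po,Fl}. The additional difficulty here is to find the exponentially small jump across the cut without an explicit solution, and to show that its leading coefficient is not zero. This is done in Section \ref{light}, whose main result is Theorem \ref{tails}. Section \ref{long} describes the system during a long wait.

\section{Model and Preliminary Results}\label{model}

We use the model of \cite{WCP}. Type-I and type-II customers arrive at a single server in independent Poisson streams with rates $\lambda_1\ge0$ and $\lambda_2>0$. Blocked type-I customers wait in an infinite queue. Blocked type-II customers join the orbit and retry independently at rate $\nu\in(0,\infty)$. Service times are i.i.d., with a density, mean $b$ and Laplace-Stieltjes transform $B^*$. We put $\lambda=\lambda_1+\lambda_2$ and assume $\rho=\lambda b<1$.

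Call a maximal interval in which the server is busy a \emph{blocking period}. Its length $T$ is distributed as an $M/G/1$ busy period with arrival rate $\lambda_1$. It has a density, since it is a sum of $n$ service times on the event that $n$ customers are served. Let $A$ be the number of type-II arrivals in it, and define
\[
H(s,z)=\E[e^{sT}z^A]=\E e^{(s+\lambda_2(z-1))T},\qquad h(z)=H(0,z),\qquad \bar h(z)=\frac{1-h(z)}{1-z}.
\]
Let $q(n)$ be the stationary probability that the server is idle with $n$ customers in orbit. By \cite[Theorem 4.1]{CC} (see also \cite[Section 2]{WCP}),
\begin{equation}
Q(z):=\sum_nq(n)z^n=(1-\rho)\exp\left(\frac\lambda\nu\int_1^z\frac{\bar h(x)}{1-\bar h(x)}\,dx\right).\label{Q}
\end{equation}

We tag a type-II customer that arrives in steady state. We allow it its own retrial rate $\eta\in(0,\infty)$, which will be useful in Section \ref{long}. \emph{The original model is the case $\eta=\nu$.} Let $W$ be its waiting time until the start of service, $U$ the idle time of the server during that wait, and $K$ its number of failed retrials. We study
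\[
W_1=W\qquad\text{and}\qquad W_0=W-U
\]
together, through $\Phi_j(s)=\E[e^{sW_j};W>0]$ for $j=0,1$.

If the tagged customer is blocked, let $Y$ be the remaining length of the blocking period, and $N$ the number of other customers in orbit when that period ends. Put $G(s,z)=\E[e^{sY}z^N;W>0]$. The next lemma is a variant of the transforms in \cite{FF,CHF}.

\begin{lemma}\label{transform}
For $\Re s\le0$ and $|z|\le1$,
\begin{align}
G(s,z)&=\frac{\lambda Q(z)}{1-\bar h(z)}\,\frac{H(s,z)-h(z)}{s},\label{G}\\
\Phi_j(s)&=\eta\int_0^\infty e^{\Lambda(u,s)}G(s,Z(u,s))\,du,\label{Phi}
\end{align}
where $Z(0,s)=1$ and
\[
\partial_uZ=\nu(H(s,Z)-Z),\qquad
\Lambda(u,s)=(js-\eta)u+\lambda\int_0^u\big(H(s,Z(v,s))-1\big)\,dv.
\]
Given $W_0$, the number $K$ is Poisson distributed with mean $\eta W_0$.
\end{lemma}

\begin{proof}
Blocking periods that start with $n$ customers left in orbit occur at rate $\lambda q(n)+\nu(n+1)q(n+1)$, and $(T,A)$ is independent of $n$. By PASTA and the Palm inversion formula,
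\[
G(s,z)=(\lambda Q(z)+\nu Q'(z))\,\E\left[z^A\int_0^Te^{s(T-x)}dx\right].
\]
With \eqref{Q}, this gives \eqref{G}.

Until it enters service, the tagged customer does not affect the others. Given the evolution of the system without it, its retrials during busy time and during idle time form independent Poisson processes. The first retrial during idle time ends the wait. This proves the statement on $K$. It also shows that, on $\{W>0\}$,
\begin{equation}
W_j=Y+V(U)+jU,\label{decomposition}
\end{equation}
where $U$ is an independent exponential variable with rate $\eta$, and $V(u)$ is the total length of the blocking periods that start in the first $u$ units of idle time.

Measured in idle time, the orbit is a Markov branching process with immigration. Each customer is replaced at rate $\nu$ by $A$ new ones, and groups of $A$ customers immigrate at rate $\lambda$. Each such event adds the corresponding $T$ to $V$. The transform $Z(u,s)$ of the contribution of one customer and its descendants therefore satisfies the stated backward equation. Immigration is Poisson, so it contributes the factor $\exp(\lambda\int_0^u(H(s,Z(v,s))-1)dv)$. Averaging over $(Y,N)$ and $U$ gives \eqref{Phi}.
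\end{proof}

\section{Problem Statement and Approach}\label{approach}

We want the asymptotics of $\P(W>t)$ and $\P(K\ge n)$. Let $M(\theta)=B^*(-\theta)$, with abscissa of convergence $R_{B^*}$. \emph{We assume from now on} that
\begin{equation}
\lambda M'(\theta^*)=1\quad\text{for some }\theta^*\in(0,R_{B^*}).\label{cramer}
\end{equation}
This holds for every type-1 distribution of \cite{WCP}, that is, whenever $R_{B^*}>0$ and $M(\theta)\to\infty$ as $\theta\uparrow R_{B^*}$. It also holds for type-2 distributions with $\lambda M'(R_{B^*}-)>1$. We do not treat the other type-2 distributions or heavy tails.

Define
\begin{gather*}
\kappa(\theta)=\theta-\lambda(M(\theta)-1),\qquad \kappa_1(\theta)=\theta-\lambda_1(M(\theta)-1),\\
\gamma=\kappa(\theta^*),\qquad z^*=M(\theta^*),\qquad\sigma^2=\lambda M''(\theta^*),\qquad\tau=\lambda M'''(\theta^*).
\end{gather*}
The concave function $\kappa$ increases on $[0,\theta^*]$ from $0$ to its maximum $\gamma$. This maximum is the decay rate of the $M/G/1$ busy period with arrival rate $\lambda$ \cite{AW}.

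Next let $\psi_j(\theta)=j\kappa(\theta)+\lambda(M(\theta)-1)$, so that $\psi_1(\theta)=\theta$. Both $\psi_j$ are increasing, and $\psi_j'(\theta^*)=1$. The critical retrial rates will be $\eta_j=\psi_j(\theta^*)$, that is,
\[
\eta_1=\theta^*,\qquad\eta_0=\theta^*-\gamma.
\]
Fix $j$. The following quantities depend on $j$, although the notation does not show it. Define $\hat\theta\in(0,\theta^*]$, $\hat s$ and $\hat z$ by
\begin{equation}
\psi_j(\hat\theta)=\min(\eta,\eta_j),\qquad\hat s=\kappa(\hat\theta),\qquad\hat z=M(\hat\theta).\label{hat}
\end{equation}
For $\eta\ge\eta_j$, we have $\hat s=\gamma$, and we put
\begin{equation}
\alpha=\frac{\lambda_2(\eta-\eta_j)}{\sqrt2\,\lambda\nu\sigma}\ge0,\qquad
\beta=\frac{\lambda_2}{\lambda\nu\sigma^2}+\frac{\eta-\eta_j}{\lambda\nu}\left(\lambda_1+\frac{\lambda_2\tau}{3\sigma^4}\right)>0.\label{alphabeta}
\end{equation}

We use the Pringsheim-Landau theorem: a finite abscissa of convergence of the Laplace transform of a positive measure is a singularity of that transform \cite[Chapter II]{Wi}. We will show that $\Phi_j$ continues analytically to $\Re s<\hat s$ and is $O(1/|s|)$ on vertical lines. The expectation that defines $\Phi_j$ then converges there, and Fourier inversion gives the absolutely convergent integral
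\begin{equation}
\P(W_j>t)=\frac1{2\pi i}\int_{s_0-i\infty}^{s_0+i\infty}e^{-st}\Phi_j(s)\frac{ds}s,\qquad 0<s_0<\hat s,\quad t>0.\label{inversion}
\end{equation}
We then move the contour past $\hat s$. This point is a simple pole if $\eta<\eta_j$, and a branch point otherwise.

The letters $c$ and $C$ denote positive constants that may change from line to line. An estimate is called \emph{uniform} if it is uniform for $\eta$ in bounded subsets of $[\eta_j,\infty)$, with the other parameters fixed.

\section{Light-Tailed Service Time Distributions}\label{light}

\subsection{Asymptotic Inversion of $\Phi_j(s)$}

We analyze the components of \eqref{Phi} one by one, starting with $H$ and $G$.

\begin{lemma}\label{HG}
For some $\delta_0>0$, the functions $H$, $Q$ and $G$ are analytic and bounded in
\[
\Omega=\{(s,z):\Re s<\gamma+\delta_0,\ |z|<z^*+\delta_0\},
\]
and $|G(s,z)|\le C/(1+|s|)$ there. If $s+\lambda_2(z-1)=\kappa_1(\theta)$ with $\theta\in[0,\theta^*]$, then
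\begin{equation}
H(s,z)=M(\theta),\quad\lambda_2(H(s,z)-z)=s-\kappa(\theta),\quad 1-H_z(s,z)=\frac{\kappa'(\theta)}{\kappa_1'(\theta)}.\label{param}
\end{equation}
\end{lemma}

\begin{proof}
The busy period equation gives $\E e^{\kappa_1(\theta)T}=M(\theta)$ for $\theta\le0$. Since $\kappa_1$ is concave and $\kappa_1'(\theta^*)=\lambda_2/\lambda>0$, the function $M\circ\kappa_1^{-1}$ is analytic along the real axis up to and slightly beyond $\kappa_1(\theta^*)=\gamma+\lambda_2(z^*-1)$. By the Pringsheim-Landau theorem, the identity extends that far. This gives the statement on $H$ and the first formula in \eqref{param}. The other two follow from $\kappa=\kappa_1-\lambda_2(M-1)$.

In particular, $h(z^*)<H(\gamma,z^*)=z^*$, so $\bar h(z^*)<1$. The coefficients $\P(A>n)$ of $\bar h$ are nonnegative. Hence $|\bar h|\le1-c$ on a disc of radius larger than $z^*$. The statements on $Q$ and $G$ now follow from \eqref{Q} and \eqref{G}.
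\end{proof}

For $0<s<\gamma$, let $\theta_s\in(0,\theta^*)$ solve $\kappa(\theta_s)=s$, and put $z_s=M(\theta_s)$. By \eqref{param}, $H(s,z)-z$ is positive on $[1,z_s)$ and zero at $z_s$. Therefore
\begin{equation}
Z(u,s)\uparrow z_s\quad\text{as }u\to\infty.\label{flow}
\end{equation}

Next, we exclude dominant singularities off the real axis.

\begin{lemma}\label{offaxis}
The function $\Phi_j$ continues analytically to $\Re s<\hat s$. For each $\varepsilon>0$ there is a $\delta>0$ such that it also continues to $\{\Re s<\hat s+2\delta,\ |\Im s|>\varepsilon\}$, with $|\Phi_j(s)|\le C/|s|$ on this set. For $\eta\ge\eta_j$, this is uniform.
\end{lemma}

\begin{proof}
Let $m(s)=\max_{|z|\le\hat z}|H(s,z)|$, and suppose $m(s)<\hat z$. Since $\hat z>1$ and
\[
Z(u,s)=e^{-\nu u}+\int_0^u\nu e^{-\nu(u-v)}H(s,Z(v,s))\,dv,
\]
the solution never leaves $|z|<\hat z$. So it exists for all $u$ and is analytic in $s$. From $\eta\ge j\hat s+\lambda(\hat z-1)$ we get
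\begin{equation}
\Re\Lambda(u,s)\le\big(j(\Re s-\hat s)-\lambda(\hat z-m(s))\big)u.\label{Lambda}
\end{equation}
For $\Re s<\hat s$, we have $m(s)\le H(\Re s,\hat z)<H(\hat s,\hat z)=\hat z$. Thus \eqref{Phi} converges locally uniformly in that half-plane.

Now let $\Re s\le\hat s$, $|\Im s|\ge\varepsilon$ and $|z|\le\hat z$. Put $x=s+\lambda_2(z-1)$ and $\hat x=\kappa_1(\hat\theta)$. Then $\Re x\le\hat x$. Also, $x$ stays away from $\hat x$, because $\Re x\to\hat x$ forces $z\to\hat z$ and hence $\Im x-\Im s\to0$. Since $T$ has a density, the Riemann-Lebesgue lemma and compactness give
\[
|\E e^{xT}|\le\E e^{\hat xT}-2c=\hat z-2c.
\]
The derivative $H_s$ is bounded for $\Re s\le\gamma+\delta_0/2$. So, for small $\delta$, we have $m(s)\le\hat z-c$ on the set in the lemma. Taking also $4\delta<\lambda c$, we get $\Re\Lambda\le-\lambda cu/2$ from \eqref{Lambda}. The bound on $G$ completes the proof.
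\end{proof}

When $\eta\ge\eta_j$, we have to study $s$ near $\gamma$, where two fixed points of $H(s,\cdot)$ merge. We use a coordinate in which they are $\pm\sqrt{\gamma-s}$. Let $\vartheta$ be the inverse of $\theta\mapsto\sqrt{\gamma-\kappa(\theta)}$ on $[0,\theta^*]$. The zero of $\gamma-\kappa$ at $\theta^*$ has order two, so $\vartheta$ extends analytically to a neighborhood of $[0,\sqrt\gamma]$, with
\[
\vartheta(y)=\theta^*-\frac{\sqrt2}\sigma y-\frac\tau{3\sigma^4}y^2+O(y^3).
\]
Put
\begin{gather*}
k(y)=\kappa_1(\vartheta(y))=\frac{\lambda_2\vartheta(y)+\lambda_1(\gamma-y^2)}\lambda,\qquad\zeta(y,s)=1+\frac{k(y)-s}{\lambda_2},\\
p(y)=\frac{k'(y)\big(\psi_j(\vartheta(y))-\eta\big)}\nu.
\end{gather*}
Then $k'<0$ on $[0,\sqrt\gamma]$, and differentiation gives $p(0)=2\alpha$ and $p'(0)=2\beta$. Since $k(0)>\gamma>0=k(\sqrt\gamma)$, the equation $k(y_s)=s$ defines an analytic function $y_s$ near $s=\gamma$, with $0<y_\gamma<\sqrt\gamma$.

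Write $s=\gamma-w^2$ and divide $p$ by $y^2-w^2$:
\begin{gather*}
p(y)=2\alpha_w+2\beta_wy+(y^2-w^2)r(y,w),\\
\alpha_w=\frac{p(w)+p(-w)}4,\qquad\beta_w=\frac{p(w)-p(-w)}{4w}.
\end{gather*}
The functions $\alpha_w$, $\beta_w$ and $r$ are analytic and even in $w$, with $\alpha_0=\alpha$ and $\beta_0=\beta$. Finally, let $a(w)=\beta_w+\alpha_w/w$ and, with principal branches,
\begin{align*}
g(y,w)={}&(y-w)^{a(w)-1}(y+w)^{a(-w)-1},\\
J(y,s)={}&-\frac{\eta k'(y)}{\nu(y_s^2-w^2)^{\beta_w}}\\
&\cdot\exp\left(\frac{\alpha_w}w\log\frac{y_s+w}{y_s-w}+\frac{j(k(y)-s)}\nu-\int_y^{y_s}r(v,w)\,dv\right),\\
F(y,s)={}&J(y,s)\,G(s,\zeta(y,s)).
\end{align*}
The expression for $J$ is even in $w$ and regular at $w=0$. Also $\zeta(y,\gamma)\in[1,z^*]$ for $y\in[0,y_\gamma]$. Hence $J$ and $F$ are analytic in $(y,s)$ near $[0,y_\gamma]\times\{\gamma\}$, and $J$ has no zeros there. The neighborhood does not depend on $\eta$, and both functions are jointly continuous in $(y,s,\eta)$.

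\begin{lemma}\label{local}
Let $\eta\ge\eta_j$. Then $\Phi_j$ continues analytically to a disc around $\gamma$ slit along $[\gamma,\infty)$, where
\begin{equation}
\Phi_j(s)=\int_w^{y_s}g(y,w)F(y,s)\,dy,\qquad w=\sqrt{\gamma-s}.\label{localform}
\end{equation}
The integral is along a straight segment. The continuation extends continuously to each side of the slit away from $\gamma$, and $|\Phi_j(s)|\le C|s-\gamma|^{-1/2}$. The disc and the bound are uniform.
\end{lemma}

\begin{proof}
First let $s<\gamma$ be real and close to $\gamma$, and substitute $Z=\zeta(y,s)$ in \eqref{Phi}. By \eqref{flow}, $y$ decreases from $y_s$ to $w$. Formula \eqref{param} with $\theta=\vartheta(y)$ gives $\lambda_2(H-Z)=y^2-w^2$. Hence
\[
du=\frac{k'(y)\,dy}{\nu(y^2-w^2)},\qquad
\partial_u\Lambda=j(y^2-w^2)+\psi_j(\vartheta(y))-\eta,
\]
and so
\[
\Lambda=\frac{j(k(y)-s)}\nu-\int_y^{y_s}\frac{p(v)\,dv}{v^2-w^2}.
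\]
The last integrand equals $a(w)/(v-w)+a(-w)/(v+w)+r(v,w)$. This gives \eqref{localform} for real $s$.

Now let $w\ne0$ be small with $\Re w\ge0$, and let $y=w+v(y_s-w)$ with $0<v\le1$. The function $a_0(w)=a(w)-\alpha/w$ is analytic at $0$ with $a_0(0)=\beta>0$, and
\[
g(y,w)=\exp\left(-\alpha\int_{-1}^1\frac{dx}{y+xw}\right)(y-w)^{a_0(w)-1}(y+w)^{a_0(-w)-1}.
\]
As $\Re(y+xw)>0$ and $\alpha\ge0$, the first factor has modulus at most $1$. As $|\arg(y_s-w)|<\pi/4$, we have $|y+w|\ge|w|$. Therefore
\[
|g(y,w)|\le C|w|^{-1}v^{\beta/2-1}.
\]
This bound is integrable in $v$ and uniform. It gives the analyticity, the continuity and the estimate.
\end{proof}

We can now describe $\Phi_j$ at its dominant singularity.

\begin{theorem}\label{singular}
If $\eta<\eta_j$, then $\Phi_j(s)-c_\Phi/(\hat s-s)$ is analytic at $\hat s$, where
\[
c_\Phi=\frac{\eta\kappa'(\hat\theta)}{\psi_j'(\hat\theta)}\,G(\hat s,\hat z)\exp\left(\frac\lambda\nu\int_1^{\hat z}\frac{H(\hat s,z)-\hat z}{H(\hat s,z)-z}\,dz\right)
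\]
and $G(\hat s,\hat z)=\lambda Q(\hat z)(\hat z-1)/\hat s$. If $\eta\ge\eta_j$, the normalized jump
\[
\phi(x)=\frac{\Phi_j(\gamma+x+i0)-\Phi_j(\gamma+x-i0)}{2\pi i(\gamma+x)}
\]
satisfies, uniformly as $\omega\downarrow0$,
\begin{equation}
\phi(\omega^2)=\frac{(2\omega)^{2\beta-1}}{2\pi\gamma\,\Gamma(2\beta)}\,e^{-\pi\alpha/\omega}\left|\Gamma\left(\beta+\frac{i\alpha}\omega\right)\right|^2(\Sigma+o(1)).\label{jump}
\end{equation}
Here, with $(x)_n=x(x+1)\cdots(x+n-1)$ and $[y^n]$ denoting a Taylor coefficient at $0$,
\begin{equation}
\Sigma=\sum_{n\ge0}\frac{(-2\alpha)^n}{(2\beta)_n}\,[y^n]F(y,\gamma).\label{Sigma}
\end{equation}
\end{theorem}

\begin{proof}
We treat the two cases separately.
\begin{enumerate}
\item $\eta<\eta_j$. Since $\kappa'(\hat\theta)>0$, the functions $\theta_s$ and $z_s$ are analytic near $\hat s$, and $H(s,z_s)=z_s$ there. By \eqref{param}, $0<H_z(\hat s,\hat z)<1$, so $|H_z|\le1-c$ in a neighborhood of $(\hat s,\hat z)$. By \eqref{flow} and continuous dependence on $s$, we can fix $u_0$ so that $Z(u_0,s)$ is as close to $z_s$ as we wish for all complex $s$ near $\hat s$. Gronwall's inequality for $e^{\nu u}|Z-z_s|$ then gives $|Z(u,s)-z_s|\le Ce^{-\nu cu}$.

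The integrand of \eqref{Phi} is therefore
\[
e^{(\psi_j(\theta_s)-\eta)u}\big(D(s)G(s,z_s)+O(e^{-\nu cu})\big),
\]
where $D(s)=\exp(\lambda\int_0^\infty(H(s,Z(v,s))-z_s)\,dv)$ is analytic. The error term integrates to a function that is analytic at $\hat s$. The main term contributes
\[
\frac{\eta D(s)G(s,z_s)}{\eta-\psi_j(\theta_s)}.
\]
Its denominator has a simple zero at $\hat s$, with derivative $-\psi_j'(\hat\theta)/\kappa'(\hat\theta)$. Substituting $z=Z(v,\hat s)$ in $D(\hat s)$ gives $c_\Phi$. The value of $G(\hat s,\hat z)$ follows from \eqref{G} and $H(\hat s,\hat z)=\hat z$.

\item $\eta\ge\eta_j$. At $s=\gamma+\omega^2$, the upper and lower sides of the slit correspond to $w=-i\omega$ and $w=i\omega$. Since $g(y,w)=g(y,-w)$, the two integrals \eqref{localform} have the same integrand. It is analytic in the triangle with vertices $\pm i\omega$ and $y_s$, and is $O(|y\mp i\omega|^{\beta/2-1})$ at $\pm i\omega$. By Cauchy's theorem,
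\begin{equation}
2\pi i(\gamma+\omega^2)\phi(\omega^2)=\int_{-i\omega}^{i\omega}g(y,i\omega)F(y,\gamma+\omega^2)\,dy.\label{short}
\end{equation}
This integral is evaluated in the Appendix, with the result \eqref{jump}.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{tails}
In the model of Section \ref{model}, assume \eqref{cramer}, and let $\hat s$, $\alpha$, $\beta$ be given by \eqref{hat} and \eqref{alphabeta}. For $j=0,1$, as $t\to\infty$,
\[
\P(W_j>t)\sim\begin{cases}
C^{(1)}e^{-\hat st}&\text{if }\eta<\eta_j,\\[2pt]
C^{(2)}t^{-\beta-1/2}e^{-\gamma t}&\text{if }\eta=\eta_j,\\[2pt]
C^{(3)}t^{-5/6}\exp\big(-\gamma t-3(\pi\alpha)^{2/3}t^{1/3}\big)&\text{if }\eta>\eta_j.
\end{cases}
\]
The constants are strictly positive and are given by
\[
C^{(1)}=\frac{c_\Phi}{\hat s},\qquad
C^{(2)}=\frac{\Gamma(\beta)F(0,\gamma)}{2\sqrt\pi\,\gamma},\qquad
C^{(3)}=2\sqrt{\frac\pi3}\,\frac{(\pi\alpha)^{1/3}(2\alpha)^{2\beta-1}}{\gamma\,\Gamma(2\beta)}\,\Sigma.
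\]
In particular, the waiting time in the original model has decay rate $\kappa(\min(\nu,\theta^*))$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{offaxis} with $\varepsilon$ equal to half the radius of the disc supplied by Theorem \ref{singular} or Lemma \ref{local}. For small $\delta$, we can then move the contour in \eqref{inversion} to $\Re s=\hat s+\delta$. The new line contributes $O(e^{-(\hat s+\delta)t})$. If $\eta<\eta_j$, we cross only the pole at $\hat s$, which gives the first case.

If $\eta\ge\eta_j$, we pick up a loop around $[\gamma,\gamma+\delta]$. By the bound in Lemma \ref{local}, a shrinking circle around $\gamma$ contributes nothing in the limit. Hence, uniformly,
\begin{equation}
e^{\gamma t}\P(W_j>t)=\int_0^\delta e^{-xt}\phi(x)\,dx+O(e^{-\delta t}).\label{cut}
\end{equation}

If $\eta=\eta_j$, then $\alpha=0$ and $\Sigma=F(0,\gamma)$. By \eqref{jump} and the duplication formula, $\phi(x)=(C^{(2)}+o(1))x^{\beta-1/2}/\Gamma(\beta+1/2)$. This gives the second case.

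If $\eta>\eta_j$, we use $|\Gamma(\beta+iy)|^2\sim2\pi y^{2\beta-1}e^{-\pi y}$ as $y\to\infty$ to find
\[
\phi(x)=\frac{(2\alpha)^{2\beta-1}}{\gamma\,\Gamma(2\beta)}\,e^{-2\pi\alpha/\sqrt x}(\Sigma+o(1)).
\]
Laplace's method at $x=(\pi\alpha/t)^{2/3}$ gives
\[
\int_0^\delta e^{-xt-2\pi\alpha/\sqrt x}dx\sim2\sqrt{\pi/3}\,(\pi\alpha)^{1/3}t^{-5/6}e^{-3(\pi\alpha)^{2/3}t^{1/3}}.
\]
Outside any fixed neighborhood of $0$, the contribution to \eqref{cut} is exponentially small. We thus obtain the third case with the factor $C^{(3)}+o(1)$.

The constants $C^{(1)}$ and $C^{(2)}$ are products of positive factors. It remains to show that $\Sigma>0$ when $\alpha>0$. For $f$ analytic at $z^*$, define
\[
L(f)=\sum_{n\ge0}\frac{(-2\alpha)^n}{(2\beta)_n}\,[y^n]\big\{J(y,\gamma)f(\zeta(y,\gamma))\big\}.
\]
By Cauchy's estimates, $L$ is continuous under uniform convergence on any disc centered at $z^*$. Write $G(s,z)=\sum_nG_n(s)z^n$. For $s=\gamma$, this series converges in $|z|<z^*+\delta_0$, so
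\begin{equation}
\Sigma=\sum_nG_n(\gamma)L(z^n).\label{sumL}
\end{equation}
Every $G_n(\gamma)$ is positive, because $q(0)>0$ and $\P(A=n)>0$.

Replacing $G$ by $G_n(s)z^n$ in \eqref{Phi} gives $\E[e^{sW_j};W>0,N=n]$. The derivation of the asymptotics used only that $G$ is analytic and $O(1/(1+|s|))$ in $\Omega$, and $G_n(s)z^n$ has these properties too. So it applies to $\P(W_j>t,N=n)$, with $G_n(\gamma)L(z^n)$ in place of $\Sigma$. Probabilities are nonnegative, so $L(z^n)\ge0$ for all $n$.

Suppose that all $L(z^n)$ were zero. By linearity and Taylor expansion at $z^*$, $L$ would vanish identically. But $\zeta(\cdot,\gamma)$ is invertible near $0$ and $J(0,\gamma)\ne0$. So there is an $f$ with $J(y,\gamma)f(\zeta(y,\gamma))\equiv1$, and it has $L(f)=1$. Hence some $L(z^n)$ is positive, and \eqref{sumL} gives $\Sigma>0$.
\end{proof}

\subsection{Asymptotics of the Number of Retrials}

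\begin{corollary}\label{retrials}
Under the assumptions of Theorem \ref{tails}, take all constants with $j=0$ and put $t_n=n/(\eta+\hat s)$. As $n\to\infty$,
\[
\P(K\ge n)\sim\left(\frac\eta{\eta+\hat s}\right)^n\cdot\begin{cases}
C^{(1)}&\text{if }\eta<\theta^*-\gamma,\\[2pt]
C^{(2)}t_n^{-\beta-1/2}&\text{if }\eta=\theta^*-\gamma,\\[2pt]
C^{(3)}t_n^{-5/6}\exp\big(-3(\pi\alpha)^{2/3}t_n^{1/3}\big)&\text{if }\eta>\theta^*-\gamma.
\end{cases}
\]
\end{corollary}

\begin{proof}
By Theorem \ref{tails}, the function $f(t)=e^{\hat st}\P(W_0>t)$ is bounded. By Lemma \ref{transform},
\[
\P(K\ge n)=\int_0^\infty\P(W_0>t)\frac{\eta^nt^{n-1}e^{-\eta t}}{(n-1)!}\,dt=\left(\frac\eta{\eta+\hat s}\right)^n\E f(X_n),
\]
where $X_n$ is Erlang distributed with $n$ phases and mean $t_n$. The event $\{X_n<t_n/2\}$ has exponentially small probability, so its contribution is $o(f(t_n))$. On its complement, Theorem \ref{tails} gives
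\[
f(X_n)/f(t_n)\le C\exp\big(Cn^{-2/3}|X_n-t_n|\big),
\]
and the right side is bounded in $L^2$ for large $n$. Since $X_n-t_n$ is of order $\sqrt n$, the ratio tends to $1$ in probability. Hence $\E f(X_n)\sim f(t_n)$.
\end{proof}

\subsection{Special Cases}

All proofs allow $\lambda_1=0$, so the results cover the classical $M/G/1$ retrial queue. For exponential service times, the exponents are elementary.

\begin{corollary}
Let service times be exponential with rate $\mu$, and let $\eta=\nu$. Then $\theta^*=\mu(1-\sqrt\rho)$, $\gamma=\mu(1-\sqrt\rho)^2$, and the three cases of Theorem \ref{tails} hold for $W$ with
\begin{align*}
\hat s&=\frac{\nu(\mu-\lambda-\nu)}{\mu-\nu}&&\text{if }\nu<\theta^*,\\
\beta&=\frac{\lambda_2}\lambda\,\frac{\sqrt\rho}{2(1-\sqrt\rho)}&&\text{if }\nu=\theta^*,\\
\alpha&=\frac{\lambda_2}\lambda\left(1-\frac{\theta^*}\nu\right)\frac{(\lambda\mu)^{1/4}}2&&\text{if }\nu>\theta^*.
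\end{align*}
The critical rate for $K$ is $\sqrt{\lambda\mu}-\lambda$. Below it, $\P(K\ge n)\sim C((\lambda+\nu)/\mu)^n$.
\end{corollary}

\begin{proof}
Substitute $M(\theta)=\mu/(\mu-\theta)$, for which $\sigma^2=2/\sqrt{\lambda\mu}$. For $j=0$ and $\nu<\eta_0$, we have $\nu+\hat s=\hat\theta=\mu\nu/(\lambda+\nu)$.
\end{proof}

As a check, put formally $\lambda_1=0$, $\mu=1$ and $\nu=\infty$. The coefficient of $t^{1/3}$ becomes $3(\pi/2)^{2/3}\rho^{1/6}$, which is the value for service in random order \cite{Po,Fl}.

\subsection{Observations and Discussion}

\begin{itemize}
\item The regimes of \cite{WCP} come from the branch point of $h$ and the zero of $h(z)-z$ beyond $1$. By Lemma \ref{HG}, both lie strictly beyond $z^*$ when they exist. The stationary orbit distribution therefore enters Theorem \ref{tails} only through the multiplicative constants.
\item For fixed $\lambda$ and service time distribution, the regime of the orbit size is selected by $\lambda_1/\lambda$ and that of the waiting time by $\nu$. With exponential service times, all nine combinations occur.
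\item Priority traffic does affect the subexponential factors. Both $\alpha$ and the critical value of $\beta$ are proportional to $\lambda_2/\lambda$. For the orbit size, the border case has the fixed exponent $-1/2$. For the waiting time, the border case is the one whose power-law exponent varies with the parameters.
\item The decay rate and the regime depend on the customer's own rate $\eta$, not on the rate $\nu$ of the others. Retrying faster than $\theta^*$ does not improve the decay rate of the waiting time.
\item For $\theta^*-\gamma<\nu<\theta^*$, the tail of the waiting time is asymptotically exponential, while that of the number of retrials has a stretched exponential factor.
\end{itemize}

\section{The System During a Long Wait}\label{long}

We keep the assumptions of Theorem \ref{tails} and take $j=1$. We first show that long waits are not caused by meeting a large orbit.

\begin{corollary}
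For every $\eta>0$, the law of $N$ given $W>t$ converges to a probability distribution as $t\to\infty$. In particular, the orbit size found on arrival, given $W>t$, is bounded in probability.
\end{corollary}

\begin{proof}
Replace $G$ by $G_n(s)z^n$, as in the proof of Theorem \ref{tails}. Then $\P(N=n\mid W>t)$ tends to $G_n(\hat s)\hat z^n/G(\hat s,\hat z)$ if $\eta\le\theta^*$, and to $G_n(\gamma)L(z^n)/\Sigma$ otherwise. Both sequences sum to $1$, the second by \eqref{sumL}. Nobody leaves the orbit during a blocking period, so the orbit size on arrival is at most $N$.
\end{proof}

The three regimes differ in how much idle time the customer misses.

\begin{theorem}
Conditionally on $W>t$, as $t\to\infty$,
\[
\begin{cases}
U/t\to1-\lambda M'(\eta)\ \text{ in probability}&\text{if }\eta<\theta^*,\\[2pt]
U/t^{1/2}\to\Xi\ \text{ in distribution}&\text{if }\eta=\theta^*,\\[2pt]
U/t^{1/3}\to2(\pi\alpha)^{2/3}/(\eta-\theta^*)\ \text{ in probability}&\text{if }\eta>\theta^*.
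\end{cases}
\]
Here $0<\Xi<\infty$ almost surely. With $d=\beta\sigma/\sqrt2$ and $\xi\ge0$,
\begin{equation}
\E e^{-\xi\Xi}=\int_0^\infty\frac{e^{-x}x^{\beta-1/2}}{\Gamma(\beta+1/2)}\,e^{-\pi d\xi/\sqrt x}\,\frac{|\Gamma(\beta+id\xi/\sqrt x)|^2}{\Gamma(\beta)^2}\,dx.\label{Xi}
\end{equation}
\end{theorem}

\begin{proof}
We indicate the rate of the tagged customer by a subscript. In \eqref{decomposition}, only the law of $U$ depends on $\eta$. Hence, for $\xi>-\eta$,
\begin{equation}
\E_\eta[e^{-\xi U}\mid W>t]=\frac\eta{\eta+\xi}\,\frac{\P_{\eta+\xi}(W>t)}{\P_\eta(W>t)}.\label{tilt}
\end{equation}

Let $|\xi|$ be small and apply Theorem \ref{tails}. If $\eta<\theta^*$, the logarithm of \eqref{tilt} divided by $t$ tends to $\kappa(\eta)-\kappa(\eta+\xi)$. If $\eta>\theta^*$, the logarithm divided by $t^{1/3}$ tends to
\[
3(\pi\alpha)^{2/3}\left(1-\left(1+\frac\xi{\eta-\theta^*}\right)^{2/3}\right).
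\]
Both limits are differentiable at $\xi=0$. Chernoff's bound, used with both signs of $\xi$, gives convergence in probability to minus the derivative.

If $\eta=\theta^*$, fix $\xi\ge0$ and use the uniform estimates \eqref{jump} and \eqref{cut} at the rate $\theta^*+\xi/\sqrt t$. Mark the quantities at that rate with a tilde. We have
\[
\tilde\alpha=d\xi/\sqrt t,\qquad\beta\le\tilde\beta=\beta+O(t^{-1/2}),\qquad\tilde\Sigma\to\Sigma>0.
\]
Since $|\Gamma(\tilde\beta+iy)|\le\Gamma(\tilde\beta)$, we also have $|\tilde\phi(x)|\le Cx^{\beta-1/2}$ on $(0,\delta]$. Replace $x$ by $x/t$ in \eqref{cut} and multiply by $t^{\beta+1/2}$. By dominated convergence and \eqref{tilt}, $\E[e^{-\xi U/\sqrt t}\mid W>t]$ tends to the right side of \eqref{Xi}. That function tends to $1$ as $\xi\downarrow0$ and to $0$ as $\xi\to\infty$. The continuity theorem for Laplace transforms completes the proof.
\end{proof}

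\appendix
\section{The Jump Across the Branch Cut}

We deduce \eqref{jump} from \eqref{short}. Let $w=i\omega$. Then $\alpha_w=\alpha+O(\omega^2)$ and $\beta_w=\beta+O(\omega^2)$ are real, and $a(\pm w)=\beta_w\mp i\alpha_w/\omega$. Put
\[
I_n=\int_{-i\omega}^{i\omega}y^ng(y,w)\,dy.
\]
For $y=i\omega v$ with $-1<v<1$, we have $y-w=\omega(1-v)e^{-i\pi/2}$ and $y+w=\omega(1+v)e^{i\pi/2}$. Euler's beta integral gives
\begin{equation}
I_0=i\,\frac{(2\omega)^{2\beta_w-1}}{\Gamma(2\beta_w)}\,e^{-\pi\alpha_w/\omega}\,|\Gamma(\beta_w+i\alpha_w/\omega)|^2.\label{I0}
\end{equation}
Weights of this form are familiar from Pollaczek polynomials, which were used for the $M/M/1$ processor sharing queue in \cite{GB}.

Replacing $(\alpha_w,\beta_w)$ by $(\alpha,\beta)$ moves the argument of the last Gamma function by $O(\omega)$, in a region where $\Gamma'/\Gamma=O(\log(1/\omega))$. The effect on the other factors is $1+O(\omega)$. So the replacement changes \eqref{I0} by a factor $1+o(1)$.

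Next,
\[
\frac d{dy}\big[y^n(y^2+\omega^2)g(y,w)\big]=\big[(n+2\beta_w)y^{n+1}+2\alpha_wy^n+n\omega^2y^{n-1}\big]g(y,w).
\]
The function being differentiated vanishes at $\pm i\omega$, since $\beta_w>0$. Thus $e_n=I_n/I_0$ satisfies $e_0=1$ and
\[
(n+2\beta_w)e_{n+1}=-2\alpha_we_n-n\omega^2e_{n-1}.
\]
For fixed $n$, it follows that $e_n\to(-2\alpha)^n/(2\beta)_n$ as $\omega\downarrow0$. Moreover,
\[
|e_{n+1}|\le\frac C{n+1}|e_n|+\omega^2|e_{n-1}|.
\]
Fix a small $\varepsilon>0$. Induction from an index at which $C/(n+1)\le\varepsilon/2$ gives $|e_n|\le C_\varepsilon\varepsilon^n$ for all $n$ and all $\omega\le\varepsilon/2$. By Cauchy's estimates, $|[y^n]F(y,s)|\le C(2\varepsilon)^{-n}$ for $s$ near $\gamma$. Termwise integration and dominated convergence now give
\[
\int_{-i\omega}^{i\omega}g(y,w)F(y,\gamma+\omega^2)\,dy=I_0\sum_ne_n\,[y^n]F(y,\gamma+\omega^2)=I_0(\Sigma+o(1)).
\]
All these estimates are uniform, because $\alpha$, $\beta$ and $F$ stay bounded and $\beta\ge\lambda_2/(\lambda\nu\sigma^2)$. For the same reason, the series \eqref{Sigma} is continuous in $\eta$. This proves \eqref{jump}.

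\end{document}
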